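# Weak Convergence of Conditional U-Processes for Functional Random Fields at Any Infill Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda and Soukarieh stated a functional central limit theorem for conditional U-statistics of a functional random field observed at random sites. It requires independent errors, slow infill, and a condition on pairs of sites that excludes spatially continuous covariates. We prove a Gaussian approximation that allows dependent errors, continuous covariate fields and any infill rate. It holds jointly in the function and the bandwidth, for almost every design. The normalization is an effective sample size governed by the volume on which the covariate stays in a small ball. For covariates with Gaussian scores, we compute the exact normalization and the limit covariance, which has three forms depending on the roughness of the field. We also show that deleting spatial blocks at random yields simultaneous confidence bands without knowledge of the regime.

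**Keywords:** conditional U-processes; functional data; random fields; infill asymptotics; VC-type classes; sojourn volume; half-sampling

**MSC:** 60F17; 60G60; 62G08; 62G09; 62M30

## 1. Introduction

Many features of a conditional distribution, such as its variance, its Gini mean difference or Kendall's tau, are expectations of functions of several independent responses. Stute [1] estimated them by conditional U-statistics, which reduce to the Nadaraya–Watson estimator when the order $m$ is one, and proved asymptotic normality for independent data. Consistency uniformly in the bandwidth was obtained in [2]. For unconditional U-processes of absolutely regular sequences, the basic reference is [3].

For irregularly spaced spatial data, a standard framework is the stochastic design of [4], with $n$ random sites in $[0,A_n]^d$. Kernel regression for locally stationary fields under this design was developed in [5], with a central limit theorem for independent errors. Refs. [6,7] allow dependent errors and prove finite-dimensional central limit theorems for local polynomial and series estimators. Recently, Ref. [8] obtained rates for mean curves in terms of a dependence-adjusted sample size. For processes observed in continuous time, it has long been known that the variance of a kernel estimator depends on the roughness of the paths [9–11].

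The work closest to ours is that of Bouzebda and Soukarieh [12], who consider conditional U-processes with a functional covariate field. Their Theorem 2 asserts weak convergence over a VC class with normalization $\sqrt{nh^{md}\phi^m(h)}$, where $h$ is the bandwidth and $\phi(h)$ is a small-ball probability. Its errors are built from an i.i.d. sequence, and the intensity $\lambda_n=n/A_n^d$ is at most a small power of $n$. Moreover, two sites, however close, must hit the small ball together with probability $O(\phi^2(h))$. Remark 6 of [12] asks for a version that is uniform in the bandwidth. The approach was carried over to time series in [13] and to single-index models in [14]. To our knowledge, the restrictions above have not been lifted.

The objective of this paper is to lift them. The relevant sample size is

$$N_n=\frac{nh^d\phi(h)}{1+\lambda_n\theta_n},$$

where $\theta_n$ measures the volume of a cluster of visits to the small ball. Theorem 1 gives the Gaussian approximation at this scale. Theorem 2 treats conditionally independent responses with no mixing assumption. Theorem 3 identifies $\theta_n$ and the covariance in a locally stationary model, under the sole rate conditions $h\to0$ and $N_n\to\infty$. Theorem 4 gives confidence bands.

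Several ingredients are borrowed. Blocking and two-stage chaining follow [3,15], and the variance bound adapts an idea of [16]. Clusters of rare events play a similar role for time series in [17]. The passage from an averaged to an almost sure limit theorem is in the spirit of [18]. Half-sampling goes back to [19], and a spatial multiplier bootstrap for means is studied in [20].

Section 2 describes the framework and Section 3 linearizes the statistic. Section 4 contains the main results and Section 5 their applications. Section 6 discusses the bandwidth and Section 7 concludes. The proofs are in Section 8, and the classical tools they use are stated in Appendix A.

## 2. The Functional Framework

### 2.1. Notation

The letters $C,c$ denote positive constants independent of $n$. We write $Qf=\int f\,dQ$, and $\|\cdot\|$ is the supremum norm. The distance $d_{BL}$ between two laws is the supremum of the differences of (outer) expectations over 1-Lipschitz functions bounded by one. The set of $m$-tuples of distinct observation indices is $I_n^m$.

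### 2.2. Model and Sampling Design

Let $(\mathcal H,\mathsf d)$ be a separable semi-metric space, $\mathcal Y$ a Polish space and $R_n=[0,A_n]^d$. We take three independent objects:

- an i.i.d. sequence $\mathbf S=(S_i)$ with bounded density $f_S$ on $[0,1]^d$;
- a jointly measurable field $\{Z_{s,n}:s\in R_n\}$ with values in a Polish space;
- an i.i.d. sequence $(e_i)$ of measurement noises.

At the sites $s_i=A_nS_i$ we observe

$$(X_i,Y_i)=\Phi_n(s_i,Z_{s_i,n},e_i)\in\mathcal H\times\mathcal Y,\qquad i\le n,$$

where $\Phi_n$ is measurable. Put $\mathcal X_n=\sigma(S_i,X_i:i\le n)$. We write $(X_s,Y_s)$ for an observation at a deterministic site $s$, with independent noises at different sites. The conditional law of $Y_s$ given $X_s=x$ is $\Lambda(s/A_n,x;\cdot)$. The target is Stute's regression function

$$r^{(m)}(\varphi,\mathbf x,\mathbf u)=\int\varphi(y_1,\dots,y_m)\prod_{j=1}^m\Lambda(u_j,x_j;dy_j),\qquad\varphi\in\mathcal F .$$

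### 2.3. The Estimator

Fix $(\mathbf x,\mathbf u)$, whose coordinates may coincide. Let $h=h_n\to0$, fix $t_0\in(0,1]$, and put $\mathcal T=[t_0,1]\times\mathcal F$. For $\iota=(t,\varphi)\in\mathcal T$, the estimator of [12] with bandwidth $th$ is

$$\hat r_n(\iota)=\frac{\sum_{\mathbf i\in I_n^m}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_jw_{j,i_j}(t)}{\sum_{\mathbf i\in I_n^m}\prod_jw_{j,i_j}(t)},\qquad w_{j,i}(t)=\bar K\Big(\frac{u_j-S_i}{th}\Big)K_2\Big(\frac{\mathsf d(x_j,X_i)}{th}\Big),$$

with $0/0=0$. Define

$$W_j=\{s\in R_n:|s/A_n-u_j|_\infty\le h\},\qquad I_j(s,x)=\mathbf 1\{s\in W_j,\ \mathsf d(x_j,x)\le h\}.$$

Put $I_{j,i}=I_j(s_i,X_i)$, $\pi_j=\mathbb EI_{j,1}$ and $V_n=(A_nh)^d$. When $I_{j,i}=1$, observation $i$ carries the mark

$$\zeta_{j,i}=\big((u_j-S_i)/h,\ \mathsf d(x_j,X_i)/h,\ Y_i\big)\in E:=[-1,1]^d\times[0,1]\times\mathcal Y .$$

Let $P_j$ be the law of $\zeta_{j,1}$ given $I_{j,1}=1$. Put $P=\bigotimes_jP_j$ and $P_{-j}=\bigotimes_{l\ne j}P_l$. For a function $g$ on $E^m$, let $g^{[j]}=\int g\,dP_{-j}$, a function of the $j$th argument. Functions on $\mathcal Y^m$ are also regarded as functions on $E^m$.

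### 2.4. Mixing Conditions

As in [4,12], $\beta_n(a;b)$ denotes the largest absolute regularity coefficient between the restrictions of $Z_{\cdot,n}$ to two finite unions of cubes, each of volume at most $b$, at distance at least $a$.

We also need a coefficient that only sees the small balls. Let $\Gamma_{s,s'}$ be the joint law of $(X_s,Y_s)$ and $(X_{s'},Y_{s'})$ minus the product of the two marginals. With $F$ and $p$ as in Assumption 3 below, put

$$\beta_n^{\rm loc}(s,s')=\frac1{\phi_n}\max_{j,j'}\int I_j(s,x)\,I_{j'}(s',x')\,(F^p)^{[j]}(y)\,|\Gamma_{s,s'}|(dx,dy,dx',dy').$$

### 2.5. Conditions and Comments

Call $(\mathbf x',\mathbf u')$ *near* if $\mathsf d(x_j,x_j')\le h$ and $|u_j-u_j'|_\infty\le h$ for all $j$.

**Assumption 1** (Kernels). The kernels $\bar K$ on $\mathbb R^d$ and $K_2$ on $[0,\infty)$ are non-negative, non-zero and Lipschitz. They vanish outside $[-1,1]^d$ and $[0,1)$, respectively.

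**Assumption 2** (Small balls). For some $\phi_n\in(0,1]$ and all $j$,

$$\sup_{s\in W_j}\mathbb P(\mathsf d(x_j,X_s)\le h)\le C\phi_n,\qquad\inf_{t_0\le t\le1}\mathbb Ew_{j,1}(t)\ge ch^d\phi_n .$$

**Assumption 3** (Class of functions). The class $\mathcal F$ is pointwise measurable, with measurable envelope $F\ge1$. For some $p>2$:

- **(C1)** For all $\epsilon\le1$ and all probability measures $Q$ with $QF^2<\infty$, the class is covered by $(C/\epsilon)^C$ balls of $L^2(Q)$ of radius $\epsilon(QF^2)^{1/2}$.
- **(C2)** $r^{(m)}(F^p,\mathbf x',\mathbf u')\le C$ at all near points.
- **(C3)** $\mathbb E[F^p(Y_1,\dots,Y_m)\mid\mathcal X_n]\le C$ on $\{I_{1,1}=\dots=I_{m,m}=1\}$.

**Assumption 4** (Dependence). There are numbers $\theta_n\ge0$ and $\vartheta_n>0$, integers $1\le\ell_n\le A_nh$, and $\gamma\in\big(\frac p{2(p-1)},1\big]$ such that

$$N_n:=\frac{nh^d\phi_n}{1+\lambda_n\theta_n}=\frac{V_n\phi_n}{\theta_n+1/\lambda_n}\to\infty$$

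and the following hold.

- **(B1)** $V_n\ell_n^{-d}\,\beta_n(\ell_n;m4^dV_n)\to0$.
- **(B2)** $\sup_s\int\beta_n^{\rm loc}(s,s')\,ds'\le C\theta_n$. Moreover, for each $\epsilon>0$,
$$\sup_s\int_{|s'-s|>\epsilon\ell_n}\beta_n^{\rm loc}(s,s')\,ds'=o(\theta_n+1/\lambda_n).$$
- **(B3)** $\ell_n^d\vartheta_n/(V_n\phi_n)\le CN_n^{-\gamma}$. Moreover, for each integer $q\ge2$, each $j$ and each unit cube $T$,
$$\mathbb E\Big(\int_{T\cap W_j}\mathbb P\big(\mathsf d(x_j,X_s)\le h\mid Z_{s,n}\big)\,ds\Big)^q\le C_q\,\phi_n\vartheta_n^{q-1}.$$

The bias is controlled by a separate condition.

- **(R)** For some $\alpha>0$, $\sup_\varphi|r^{(m)}(\varphi,\mathbf x',\mathbf u')-r^{(m)}(\varphi,\mathbf x,\mathbf u)|\le Ch^\alpha$ at all near points.

**Comments.** Condition (C1) holds for VC-subgraph classes, and (C2)–(C3) are automatic for bounded classes. The moment bound in (B3) always holds with $\vartheta_n=1$. No upper bound is placed on $\lambda_n$.

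For a bounded class,

$$\beta_n^{\rm loc}(s,s')\le C\min\{1,\beta_n(|s-s'|/2;1)/\phi_n\}.$$

Under moderate infill, mixing alone therefore suffices. Indeed, suppose that $V_n\phi_n\ge V_n^{\epsilon}\to\infty$, that $c\le\lambda_n\le(V_n\phi_n)^{1/2}$, and that $\beta_n(a;b)\le Cb^\kappa a^{-\nu}$ for $b\ge1$, with $\nu$ large enough. Then Assumption 4 holds with $\vartheta_n=1$, $\ell_n=\lceil V_n^{\epsilon/(10d)}\rceil$, $\gamma=0.6$, $p=7$, and $\theta_n$ equal to the first supremum in (B2).

For $m=1$, condition (M3) of [12] requires

$$\mathbb P\big(\mathsf d(x,X_s)\le h,\ \mathsf d(x,X_{s'})\le h\big)\le C\phi_n^2\quad\text{for all }s\ne s'.$$

If $X$ is continuous in probability, letting $s'\to s$ gives $\mathbb P(\mathsf d(x,X_s)<h)\le C\phi_n^2$. When $\phi_n\to0$, this contradicts the lower bound in Assumption 2. Thus (M3) excludes continuous covariate fields whose small-ball probability has order $\phi_n$.

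## 3. Hoeffding's Decomposition

Put $\omega_{j,i}=I_{j,i}/(n\pi_j)$ and

$$\hat\mu_j=\sum_i\omega_{j,i}\delta_{\zeta_{j,i}},\qquad U_n(g)=\sum_{\mathbf i\in I_n^m}g(\zeta_{1,i_1},\dots,\zeta_{m,i_m})\prod_j\omega_{j,i_j}.$$

Then $\mathbb E\hat\mu_j=P_j$. With $k_t(v,v',y)=\bar K(v/t)K_2(v'/t)$, define

$$\kappa_t(\zeta_1,\dots,\zeta_m)=\prod_j\frac{k_t(\zeta_j)}{P_jk_t},\qquad r_n(\iota)=P(\kappa_t\varphi),\qquad g_\iota=\kappa_t\,(\varphi-r_n(\iota)).$$

We have $Pg_\iota=0$ and $P\kappa_t=1$. When the denominator is positive,

$$\hat r_n(\iota)-r_n(\iota)=U_n(g_\iota)/U_n(\kappa_t).\tag{1}$$

For a suitable $C$, both $g_\iota$ and $\kappa_t$ belong to

$$\mathcal G_n=\{\kappa_t(\varphi-a):t\in[t_0,1],\ \varphi\in\mathcal F\cup\{0\},\ |a|\le C\}.$$

**Proposition 1.** *Under Assumptions 1–4,*

$$\sup_{g\in\mathcal G_n}\Big|U_n(g)-Pg-\sum_j(\hat\mu_j-P_j)g^{[j]}\Big|=o_{\mathbb P}(N_n^{-1/2}).$$

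## 4. Weak Convergence for Kernel Estimators

Let $\eta_i(\iota)=\sum_j\pi_j^{-1}I_{j,i}\,g_\iota^{[j]}(\zeta_{j,i})$ and define

$$\mathbb G_n=\sqrt{N_n}\,(\hat r_n-r_n),\qquad\sigma_n(\iota,\iota')=N_n\Big\{\frac1n\mathbb E\,\eta_1(\iota)\eta_1(\iota')+\mathbb E\,\eta_1(\iota)\eta_2(\iota')\Big\}.$$

The first term of $\sigma_n$ comes from sampling. The second comes from the field and does not decrease under infill. Our main result is the following.

**Theorem 1.** *Let Assumptions 1–4 hold. There are tight centered Gaussian processes $G_n$ in $\ell^\infty(\mathcal T)$, with covariance $\sigma_n$ and $\mathbb E\|G_n\|\le C$, such that:*

1. *$d_{BL}(\mathcal L(\mathbb G_n),\mathcal L(G_n))\to0$.*
2. *If $\phi_n\log n\to0$, then $d_{BL}(\mathcal L(\mathbb G_n\mid\mathbf S),\mathcal L(G_n))\to0$ almost surely.*
3. *If $\sigma_n\to\sigma$ uniformly, then in parts 1 and 2 one may replace $G_n$ by a tight centered Gaussian process $G$ with covariance $\sigma$. Its paths are bounded and uniformly continuous for its intrinsic semi-metric.*
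4. *Under (R), $\sup_{t,\varphi}|r_n(t,\varphi)-r^{(m)}(\varphi,\mathbf x,\mathbf u)|\le Ch^\alpha$.*

With independent errors, one can condition on the covariates and dispense with mixing. Let $n_j=\sum_iI_{j,i}$ and $\tilde N_n=\min_jn_j$. Define $\tilde r_n$ and $\tilde\eta_i$ like $r_n$ and $\eta_i$, after replacing $\pi_j$ by $n_j/n$ and then $P_j$ by $\mathbb E[\hat\mu_j\mid\mathcal X_n]$.

**Theorem 2.** *Let Assumption 1, (C1) and (C2) hold. Suppose that, given $\mathcal X_n$, the $Y_i$ are independent with laws $\Lambda(S_i,X_i;\cdot)$. Consider any sequence of values of $(S_i,X_i)_{i\le n}$ along which*

$$\tilde N_n\to\infty,\qquad\min_{j,t}\ n_j^{-1}\sum_iw_{j,i}(t)\ge c.$$

*Then parts 1, 3 and 4 of Theorem 1 hold for the conditional law of $\tilde N_n^{1/2}(\hat r_n-\tilde r_n)$, with covariance*

$$\tilde N_nn^{-2}\sum_i\operatorname{Cov}\big(\tilde\eta_i(\iota),\tilde\eta_i(\iota')\mid\mathcal X_n\big).$$

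**Remark 1.** If $\tilde N_n\asymp nh^d\phi_n$ and $m\ge2$, Theorem 2 shows that $\sqrt{nh^{md}\phi_n^m}\,\|\hat r_n-\tilde r_n\|\to0$ in probability. The normalization of [12] thus yields only the zero process. For independent data and a single $\varphi$, the fact that the correct rate does not depend on $m$ is already in [1].

## 5. Applications

### 5.1. Covariates with Gaussian Scores

Let $\Pi x\in\mathbb R^D$ be the first $D$ basis coefficients of a curve $x$, and use the projection semi-metric $\mathsf d(x,x')=|\Pi x-\Pi x'|$. Consider the locally stationary model

$$\Pi X_s=\mu(s/A_n)+\Xi_s,\qquad Y_s=\Upsilon(s/A_n,\Pi X_s,\mathcal E_s,e),$$

under the following conditions.

- **(G1)** The function $\mu$ is Lipschitz. The coordinates of $\Xi$ are independent centered stationary Gaussian fields of unit variance, with a compactly supported correlation $\varrho$. For some $H\in(0,1)$, we have $(1-\varrho(z)^2)/|z|^{2H}\to1$ as $z\to0$, and the spectral density is at least $c(1+|\cdot|)^{-d-2H}$.
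- **(G2)** The error field $\mathcal E$ is stationary, continuous in probability, of finite dependence range, and independent of $\Xi$.
- **(G3)** All $(x_j,u_j)$ equal $(x,u)$, where $u\in(0,1)^d$ and $f_S$ is continuous and positive at $u$. The functions in $\mathcal F$ are symmetric, and $\mathcal F$ satisfies Assumption 3 with a constant envelope.
- **(G4)** For i.i.d. copies $(\mathcal E^j,e^j)$ of $(\mathcal E_0,e)$, the map
$$(u_j',y_j')_{j\le m}\mapsto\varphi\big((\Upsilon(u_j',y_j',\mathcal E^j,e^j))_{j\le m}\big)$$
is $L^2$-continuous at $(u,\Pi x)^m$, uniformly in $\varphi$.

A rescaled Matérn correlation of smoothness $H$, multiplied by a smooth compactly supported correlation, satisfies (G1). Condition (G4) holds, for example, for the class $\mathbf 1\{|y_1-y_2|\le z\}$, $z\ge0$, in a continuous location–scale model with positive scale and atomless errors.

Put $Y^\circ_z=\Upsilon(u,\Pi x,\mathcal E_z,e)$, and define $Y^\bullet_z$ in the same way with an independent noise. Let $\dot\varphi(y)=m\,\mathbb E\varphi(y,Y^2,\dots,Y^m)$, where the $Y^j$ are i.i.d. copies of $Y_0^\circ$. For $\iota=(t,\varphi)$ and $\iota'=(t',\psi)$, set

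$$\mathcal C_*=\operatorname{Cov}(\dot\varphi(Y_0^\circ),\dot\psi(Y_0^\circ)),\qquad\mathcal C(z)=\operatorname{Cov}(\dot\varphi(Y_0^\circ),\dot\psi(Y_z^\bullet)).$$

Let $\mathsf a_t$ on $\mathbb R^d$ and $\mathsf b_t$ on $\mathbb R^D$ be the probability densities proportional to $\bar K(\cdot/t)$ and $K_2(|\cdot|/t)$. Let $\mathfrak n$ and $\mathfrak n_z$ be the densities of $\Xi_0$ and $(\Xi_0,\Xi_z)$. Write $y_0=\Pi x-\mu(u)$, and let $\mathsf s_d$ be the area of the unit sphere of $\mathbb R^d$. Define

$$\theta_n=\begin{cases}h^D,&DH<d,\\ h^D\log(1/h),&DH=d,\\ h^{d/H},&DH>d,\end{cases}\qquad\qquad\Sigma_0=\frac{\langle\mathsf b_t,\mathsf b_{t'}\rangle\,\mathcal C_*}{f_S(u)\,\mathfrak n(y_0)},$$

$$\Sigma_1=\begin{cases}\mathfrak n(y_0)^{-2}\displaystyle\int\mathcal C(z)\,\mathfrak n_z(y_0,y_0)\,dz,&DH<d,\\[2mm] \mathfrak n(y_0)^{-1}\,\mathcal C(0)\,\mathfrak n(0)\,\mathsf s_d/H,&DH=d,\\[1mm] \mathfrak n(y_0)^{-1}\,\mathcal C(0)\displaystyle\iiint\frac{\mathsf b_t(y)\mathsf b_{t'}(y')}{|z|^{DH}}\,\mathfrak n\Big(\frac{y'-y}{|z|^H}\Big)\,dy\,dy'\,dz,&DH>d.\end{cases}$$

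**Theorem 3.** *Let Assumption 1 and (G1)–(G4) hold, and take $\phi_n=h^D$. If $h\to0$ and $N_n\to\infty$, then Assumptions 2–4 hold. Moreover, uniformly on $\mathcal T^2$,*

$$\sigma_n(\iota,\iota')=\langle\mathsf a_t,\mathsf a_{t'}\rangle\,\frac{\Sigma_0+\lambda_n\theta_n\Sigma_1}{1+\lambda_n\theta_n}+o(1).$$

*In particular, $\mathbb G_n$ converges weakly whenever $\lambda_n\theta_n$ converges in $[0,\infty]$.*

**Remark 2.** Take $\iota=\iota'$. Suppose that $\mathcal C(0)>0$, and also that $\mathcal C\ge0$ when $DH<d$. Then $\Sigma_0$ and $\Sigma_1$ are positive, so $\sqrt{N_n}$ is the exact normalization at every infill rate. For $DH>d$,

$$N_n\asymp\min\{nh^{d+D},\ A_n^dh^{d+D-d/H}\}.$$

When $\lambda_n\theta_n\to\infty$, the process scaled by $\sqrt{nh^d\phi_n}$ is not tight, even for $m=1$.

### 5.2. Confidence Bands by Half-Sampling

Partition $\mathbb R^d$ into the *blocks* $\ell_n(k+[0,1)^d)$, $k\in\mathbb Z^d$. Keep each block independently with probability $1/2$, and let $\hat r_n^*$ be the estimator computed from the retained sites. Let $\hat c_a$ be the $(1-a)$-quantile of $\|\hat r_n^*-\hat r_n\|$ given the data.

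**Theorem 4.** *Let Assumptions 1–4 and (R) hold, with $N_nh^{2\alpha}=O(1)$. Then*

$$d_{BL}\Big(\mathcal L\big(\sqrt{N_n}(\hat r_n^*-\hat r_n)\mid\text{data}\big),\mathcal L(G_n)\Big)\to0\quad\text{in probability.}$$

*If, in addition, $N_nh^{2\alpha}\to0$ and $\sigma_n\to\sigma\not\equiv0$ uniformly, then for $0<a<1$,*

$$\mathbb P\Big(\sup_{t,\varphi}|\hat r_n(t,\varphi)-r^{(m)}(\varphi,\mathbf x,\mathbf u)|\le\hat c_a\Big)\to1-a .$$

Once the block length is chosen, computing the band requires none of $N_n$, $\theta_n$, $\phi_n$ or $H$.

## 6. The Choice of Bandwidth

Theorem 1 answers the question in Remark 6 of [12] for bandwidth ranges of bounded ratio. The band of Theorem 4 is simultaneous in $t$, so it also covers the target at any data-driven $\hat h\in[t_0h,h]$. If $\hat h/h\to t_*\in(t_0,1)$ in probability, then

$$\sup_\varphi|\mathbb G_n(\hat h/h,\varphi)-\mathbb G_n(t_*,\varphi)|=o_{\mathbb P}(1).$$

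This follows from Lemma 2 below, because $|g_{t,\varphi}-g_{t',\varphi}|\le C|t-t'|F$.

The bounded ratio cannot be dropped. In Theorem 3, suppose that $\lambda_n\theta_n\to0$ and $\mathcal C_*>0$. The variables $t^{(d+D)/2}\mathbb G_n(t,\varphi)$ then have a common positive limit variance. For $t'<t$, their limit correlation is at most $C(t'/t)^{(d+D)/2}$. Choosing $J$ widely separated values of $t$ gives a limit arbitrarily close to $J$ independent normal variables. Since $J$ is arbitrary, the standardized supremum over $[h_n',h]$ diverges in probability whenever $h_n'/h\to0$.

## 7. Concluding Remarks

Under infill, new sites stop improving the order of the variance once each visit of the covariate to the small ball is sampled many times. The product $\lambda_n\theta_n$ locates this transition.

Our hypotheses are not literally a subset of those of [12]. We place the small-ball condition on the observed field rather than on a stationary approximation, and (C3) conditions on all observed covariates. Convergence of the covariance is a hypothesis in part 3 of Theorem 1, and is proved in the model of Theorem 3. The exactness in Remark 2 concerns the kernel estimator. Minimax bounds and uniformity in $(\mathbf x,\mathbf u)$ are not addressed.

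## 8. Mathematical Developments

We omit the index $n$ from $N,V,\ell,\phi,\theta,\vartheta,\lambda,A$. Suprema over the function classes are measurable, by pointwise measurability and continuity in $t$. The labels (A1)–(A7) refer to Appendix A.

### 8.1. Preliminaries

**Poisson sampling.** All statistics depend only on the observations with sites in $W=\bigcup_jW_j$. Replace the sample size by an independent Poisson variable of mean $n$, keeping all normalizing constants. By (A1), this changes the law of these observations by $O(h^d)$ in total variation. We therefore use the Poisson sample, except in Sections 8.4 and 8.5.

**Blocks and cells.** We only consider blocks that meet $W$. Their total volume is at most $m4^dV$. Let $\xi_{j,k}$ be the part of $\hat\mu_j$ coming from block $k$, and put

$$|\xi_k|=\sum_j\xi_{j,k}(E),\qquad B_k(g)=\sqrt N\sum_j(\xi_{j,k}-\mathbb E\xi_{j,k})g^{[j]}.$$

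The process $\sum_kB_k(g_\iota)=\sqrt N\,n^{-1}\sum_i\eta_i(\iota)$ has covariance exactly $\sigma_n$.

Given $L\ge2$, choose one residue modulo $L$ for each coordinate. Remove every block for which some coordinate of $k$ has the chosen residue. The remaining blocks form cubes of $(L-1)^d$ blocks, called *cells*, at mutual distance at least $\ell$.

**Lemma 1.** *The following properties hold.*

- **(H0)** *$P_jk_t\ge c$, $PF^p\le C$ and $U_n(F^p)=O_{\mathbb P}(1)$.*
- **(H1)** *For fixed $L$ and any residues, the joint law of the data in the cells is within $o(1)$ in total variation of the product of its marginals.*
- **(H2)** *$\sum_k\mathbb E|\xi_k|^q\le C_qN^{-\gamma(q-1)}$ for all integers $q\ge2$.*
- **(H3)** *There are measures $Q_k$ on $E^m$ with $\sum_kQ_kF^p\le C$ such that, for every set $T$ of blocks and $|g|\le CF$,*
$$\operatorname{Var}\sum_{k\in T}B_k(g)\le\sum_{k\in T}Q_kg^2 .$$
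- **(H4)** *$\sup_{|g|,|g'|\le F}\sum_{k\ne k'}|\operatorname{Cov}(B_k(g),B_{k'}(g'))|\to0$.*

**Proof.** *(H0).* Assumption 2 gives $\pi_j\asymp h^d\phi$ and $P_jk_t\ge c$. Condition (C2) gives $PF^p\le C$. In the original sample, (C3) and exchangeability give

$$\mathbb E[U_n(F^p)\mid\mathcal X_n]\le C\prod_j\hat\mu_j(E)=O_{\mathbb P}(1).$$

Boundedness in probability transfers to the Poisson sample.

*(H1).* Condition on the sites and detach the cells one at a time. There are at most $CV/\ell^d$ steps, each costing at most $\beta_n(\ell;m4^dV)$. The conditional law in a cell depends only on the sites in that cell, and these configurations are independent. Integrate over the sites and apply (B1).

*(H2).* Given the field, $n\pi_j\xi_{j,k}(E)$ is Poisson. Its mean $\Lambda_{j,k}$ is at most $C\lambda$ times a sum of $\ell^d$ of the integrals in (B3). Hence

$$\mathbb E\Lambda_{j,k}^q\le C_q\lambda^q\ell^{dq}\phi\vartheta^{q-1},\qquad\sum_k\mathbb E\Lambda_{j,k}=n\pi_j.$$

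A Poisson variable of mean $z$ has $q$th moment at most $C_q(z+z^q)$. Since $n\pi_j\asymp\lambda V\phi\ge N$,

$$\sum_k\mathbb E|\xi_k|^q\le C_q\big\{(\lambda V\phi)^{1-q}+(\ell^d\vartheta/(V\phi))^{q-1}\big\}\le C_qN^{-\gamma(q-1)}.$$

*(H3).* Let $\hat\mu_j^T=\sum_{k\in T}\xi_{j,k}$, and identify $T$ with the union of its blocks. Conditioning on the field gives

$$\begin{aligned}\operatorname{Cov}(\hat\mu_j^Tf,\hat\mu_{j'}^{T'}f')={}&\frac{\mathbb E[\mathbf 1\{s_1\in T\cap T'\}I_{j,1}I_{j',1}f(\zeta_{j,1})f'(\zeta_{j',1})]}{n\pi_j\pi_{j'}}\\&+\int_T\!\int_{T'}\Gamma_{s,s'}(I_jf\otimes I_{j'}f')\,\frac{f_S(s/A)f_S(s'/A)}{A^{2d}\pi_j\pi_{j'}}\,ds'\,ds.\end{aligned}\tag{2}$$

Here $I_jf$ is viewed as a function of the observation at the relevant site. Using $2|f\otimes f|\le f^2\otimes1+1\otimes f^2$ and symmetry, we obtain

$$N\operatorname{Var}(\hat\mu_j^Tf)\le\sum_{k\in T}Q_{j,k}f^2,\tag{3}$$

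where

$$Q_{j,k}f=\frac{N\,\mathbb E\xi_{j,k}f}{n\pi_j}+\frac{CN}{(V\phi)^2}\int_{\text{block }k}\int|\Gamma_{s,s'}|(I_jf\otimes I_j)\,ds'\,ds.$$

By (B2),

$$\sum_kQ_{j,k}(F^p)^{[j]}\le CN(1/\lambda+\theta)/(V\phi)=C.$$

Jensen's inequality now gives (H3) with $Q_k=m\sum_jQ_{j,k}\otimes P_{-j}$.

*(H4).* For different blocks the first term of (2) vanishes. Since $(g^{[j]})^2\le(F^p)^{[j]}$, the sum in (H4) is at most

$$\frac{CN}{V^2\phi}\iint_{s,s'\in W\text{ in different blocks}}\beta_n^{\rm loc}(s,s')\,ds'\,ds.$$

The points $s$ within $\epsilon\ell$ of a block boundary have volume at most $C\epsilon V$, so they contribute at most $C\epsilon$. For the other points $|s-s'|>\epsilon\ell$, and (B2) shows that they contribute $o(1)$. ∎

Sections 8.2 and 8.3 use only (H0)–(H4), Assumption 1 and (C1).

**Truncation.** Choose $a$ and $\gamma'$ with $\frac1{2(p-1)}<a$ and $a+\frac12<\gamma'<\gamma$. Put

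$$M=N^a,\qquad\tau=N^{-\gamma'},\qquad b_n=\sqrt N M\tau .$$

Then $\sqrt NM^{1-p}\to0$, $M^2\le N$, $\tau\ge1/N$, and $b_n$ is a negative power of $N$. Taking $q$ large in (H2) gives

$$\sum_k\mathbb E\big[(1+|\xi_k|^2)\mathbf 1\{|\xi_k|>\tau\}\big]\le CN^{-5}.\tag{4}$$

Let $g^M=g\mathbf 1\{F\le M\}$ and $\xi'_{j,k}=\xi_{j,k}\mathbf 1\{|\xi_k|\le\tau\}$. Define $B'_k(g)$ like $B_k(g)$, using $\xi'$ and $g^M$. For $|g|\le CF$ we have $|B_k'(g)|\le Cb_n$. Also $|g-g^M|\le CM^{1-p}F^p$ and $|g-g^M|^2\le CM^{2-p}F^p$. Thus (H0), (H3) and (4) give

$$\mathbb E\sum_k\sup_{g\in\mathcal G_n}|B_k(g)-B_k'(g)|\to0,\qquad\sup_{|g|\le CF}\sum_k\mathbb E(B_k(g)-B'_k(g))^2\to0,\tag{5}$$

$$\sum_k\mathbb EB_k'(g)^2\le2\sum_kQ_kg^2+CN^{-3}.\tag{6}$$

**Covering numbers.** The map $t\mapsto\kappa_t$ is bounded and Lipschitz in the supremum norm. Hence $\mathcal G_n$ satisfies (C1) with envelope $CF$, uniformly in $n$. In particular, it is covered by $(C/\delta)^C$ balls of radius $\delta\le1$ for the semi-metric

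$$\rho_n(g,g')^2=\sum_kQ_k(g-g')^2 .$$

Applying (C1) to the normalized restriction of a measure to $\{F\le M\}$ gives a second fact.

**(N)** For any finite measure $Q$, every subset of $\{g^M:g\in\mathcal G_n\}$ contains an $L^1(Q)$-net with at most $N^C$ elements and radius $CM\,Q(E^m)/N$.

### 8.2. Proof of Proposition 1

Of Lemma 1, this proof uses only (H0)–(H2).

**Step 1: reduction to products of measures.** By (H0), replacing $g$ by $g^M$ changes each term by $O_{\mathbb P}(M^{1-p})=o_{\mathbb P}(N^{-1/2})$, uniformly in $g$. By (4), we may work on the event that all $|\xi_k|\le\tau$. There, every $\omega_{j,i}\le\tau$. Adding the tuples with repeated indices therefore gives

$$\sup_g\Big|U_n(g^M)-\Big(\bigotimes_j\hat\mu_j\Big)g^M\Big|\le CM\tau\max_j\hat\mu_j(E)^{m-1}=O_{\mathbb P}(M\tau).$$

On the same event $\hat\mu_j=P_j'+\Delta_j$, where

$$P_j'=\sum_k\mathbb E\xi'_{j,k},\qquad\Delta_j=\sum_k(\xi'_{j,k}-\mathbb E\xi'_{j,k}).$$

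The measure $P_j-P_j'$ is non-negative and has mass $O(N^{-5})$. Expand the product. The terms with at most one factor $\Delta_j$ give the required linear expansion, up to $O_{\mathbb P}(MN^{-5})$. It remains to prove, for $J\subset\{1,\dots,m\}$ of size $r\ge2$, that

$$\sup_g\Big|\Big(\bigotimes_{j\in J}\Delta_j\otimes\bigotimes_{j\notin J}P_j'\Big)g^M\Big|=O_{\mathbb P}(M\tau\log N).\tag{7}$$

This suffices, since $b_n\log N\to0$.

**Step 2: a common system of cells.** Color block $k$ by $k$ modulo $m+1$, and split each $\Delta_j$ by color. There are boundedly many resulting terms, so we may fix one color for each $j\in J$.

In each coordinate, these colors use at most $m$ of the $m+1$ residues. Choose an unused residue in every coordinate, and form the corresponding cells with $L=m+1$. No block of the chosen colors is removed, and each cell contains at most one block of each color.

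Let $\chi_{j,\nu}$ be $\xi'_{j,k}$ for the block of the $j$th color in cell $\nu$, or zero if there is none. By (H1), we may assume that the vectors $(\chi_{j,\nu})_{j\in J}$ are independent in $\nu$. We must bound a sum over $(\nu_j)_{j\in J}$ of products of the measures $\chi_{j,\nu_j}-\mathbb E\chi_{j,\nu_j}$.

Each of these measures has total variation at most $2\tau$. For each $j$, their total variations sum to $O_{\mathbb P}(1)$. The tuples with a repeated cell thus contribute $O_{\mathbb P}(M\tau)$.

**Step 3: distinct cells.** We use the standard decoupling by random labels. Give the cells independent uniform labels in $J$. The sum over distinct cells equals $r^r$ times the average, over labels, of the sum restricted to tuples in which $\nu_j$ has label $j$.

Given the labels, the $r$ factors are independent. Symmetrize them one at a time by (A4). The expected supremum is at most $2^r$ times that of the Rademacher chaos

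$$\sum_{(\nu_j)}\Big(\prod_{j\in J}\varepsilon_{\nu_j}\Big)\Big(\bigotimes_{j\in J}\chi_{j,\nu_j}\otimes\bigotimes_{j\notin J}P_j'\Big)g^M .$$

Let $Q$ be the sum of the product measures in this display. Independence of the factors gives $\mathbb EQ(E^m)\le1$. The squares of the chaos coefficients sum to at most $CM^2\tau^rQ(E^m)$. Conditionally on the $\chi_{j,\nu}$, apply (N) and (A3). The expected supremum is at most

$$CM/N+CM(\tau\log N)^{r/2}\le CM\tau\log N.$$

This proves (7). ∎

### 8.3. Proof of Theorem 1, Parts 1, 3 and 4

For a process $\mathbb H$ on $\mathcal G_n$, put

$$\operatorname{osc}_\delta\mathbb H=\sup_{\rho_n(g,g')<\delta}|\mathbb H(g)-\mathbb H(g')|.$$

We use the same notation on $\mathcal T$, through the map $\iota\mapsto g_\iota$.

**Lemma 2.** *We have $\lim_{\delta\to0}\limsup_n\mathbb E[1\wedge\operatorname{osc}_\delta\sum_kB_k]=0$. The same holds for $\sum_k\varepsilon_kB_k$, where the $\varepsilon_k$ are independent Rademacher variables.*

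**Proof.** By (5), we may replace $B_k$ by $B'_k$. Split the blocks into $2^d$ parity classes. By (H1) with $L=2$, we may treat a single class and assume that its blocks are independent. The argument applies equally to $\varepsilon_kB'_k$.

Let $\delta_n=4/\log N$. For pairs with $\rho_n(g,g')<\delta_n$, put $D_k=B_k'(g)-B_k'(g')$. Let $\mathcal R=\mathbb E\sup|\sum_k\varepsilon'_kD_k|$, with fresh signs $\varepsilon_k'$ and the supremum taken over these pairs.

Apply (N) to $\sum_{j,k}(\xi'_{j,k}+\mathbb E\xi'_{j,k})\otimes P_{-j}$, whose expected mass is at most $2m$. After doubling the radius, we obtain a net of at most $N^C$ admissible pairs. Then (A3) gives

$$\mathcal R\le Cb_n+C\sqrt{\log N}\,\Big(\mathbb E\sup\sum_kD_k^2\Big)^{1/2}.$$

By (6) and (A4), $\mathbb E\sup\sum_kD_k^2\le C\delta_n^2+Cb_n\mathcal R$. Hence

$$\mathcal R\le C\big(\delta_n\sqrt{\log N}+b_n\log N\big)\to0.$$

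Symmetrization yields $\mathbb E\operatorname{osc}_{\delta_n}\sum_kB'_k\to0$.

Now chain through $2^{-l}$-nets for $\rho_n$, from $l=l_0$ to the first $l_1$ with $2^{-l_1}\le1/\log N$. At level $l$ there are at most $e^{Cl}$ links. By (6), each has variance at most $C4^{-l}$. Thus (A2) gives

$$\mathbb E\operatorname{osc}_{2^{-l_0}}\sum_kB'_k\le C\sum_{l=l_0}^{l_1}\big(2^{-l}\sqrt l+b_nl\big)+o(1)\le C2^{-l_0}\sqrt{l_0}+o(1).\qquad∎$$

**Lemma 3.** *Let $g_n$ be a linear combination, with fixed coefficients, of finitely many elements of $\mathcal G_n$. If $\operatorname{Var}\sum_kB_k(g_n)\to v^2$, then $\sum_kB_k(g_n)$ converges in law to $\mathcal N(0,v^2)$.*

**Proof.** Fix $L$ and use the same residue in all coordinates. Each block is removed for at most $d$ of the $L$ choices. We can therefore choose the residue so that $\sum_{k\text{ removed}}Q_kF^p\le C/L$. By (H3), the sum over removed blocks has variance at most $C/L$.

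By (H3) and (H4), the variances of the cell sums add up to $v^2+O(1/L)+o(1)$. By (5), this remains true with $B_k'$ in place of $B_k$, and the total changes by $o_{\mathbb P}(1)$.

The truncated cell sums are centered and bounded by $CL^db_n\to0$. By (H1) and Lindeberg's theorem, the characteristic function of $\sum_kB_k(g_n)$ at $z$ is within $C_zL^{-1/2}+o(1)$ of $e^{-v^2z^2/2}$. Let $n\to\infty$ and then $L\to\infty$. ∎

Lemma 2, the covering bound and (H3) show that $\sup_{\mathcal G_n}|\sum_kB_k|=O_{\mathbb P}(1)$. Proposition 1 then gives $\sup_t|U_n(\kappa_t)-1|=o_{\mathbb P}(1)$. By (1),

$$\sup_\iota\Big|\mathbb G_n(\iota)-\sum_kB_k(g_\iota)\Big|=o_{\mathbb P}(1).\tag{8}$$

By (H3), a Gaussian process with covariance $\sigma_n$ has bounded variances, and its intrinsic semi-metric is at most $\rho_n$. By (A5), it has a tight version $G_n$ with $\mathbb E\|G_n\|\le C$ and $\mathbb E\operatorname{osc}_\delta G_n\le C\delta\sqrt{\log(1/\delta)}$ for $\delta\le1/2$.

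Choose $\mathcal T_{n,\delta}\subset\mathcal T$ such that every index is at distance less than $\delta$ from it. Allowing repetitions, its size can be taken to depend only on $\delta$. Then

$$\begin{aligned}d_{BL}(\mathcal L(\mathbb G_n),\mathcal L(G_n))\le{}&\mathbb E[2\wedge\operatorname{osc}_\delta\mathbb G_n]+\mathbb E\operatorname{osc}_\delta G_n\\&+d_{BL}\big(\mathcal L(\mathbb G_n|_{\mathcal T_{n,\delta}}),\mathcal L(G_n|_{\mathcal T_{n,\delta}})\big).\end{aligned}\tag{9}$$

Every subsequence has a further subsequence along which the covariance matrices on $\mathcal T_{n,\delta}$ converge. Along it, the last term tends to zero by (8), Lemma 3 and the Cramér–Wold device. Part 1 follows from (8) and Lemma 2 by letting $\delta\to0$.

For part 3, the intrinsic semi-metric of $\sigma$ is at most $\rho_n+o(1)$ uniformly. It therefore has polynomial covering numbers, and (A5) provides $G$. Inequality (9), applied to $G_n$ and $G$, gives $d_{BL}(\mathcal L(G_n),\mathcal L(G))\to0$.

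Part 4 holds because $r_n(t,\varphi)$ is an average of $r^{(m)}(\varphi,\cdot,\cdot)$ over near points. ∎

### 8.4. Proof of Theorem 1, Part 2

We return to the original sample. The idea is that a given site rarely hits the small ball, so it has little influence on the conditional law.

Let $f_n$ be deterministic functionals, uniformly bounded and uniformly Lipschitz, that depend on countably many coordinates. We claim that

$$\mathbb E[f_n(\mathbb G_n)\mid\mathbf S]-\mathbb Ef_n(\mathbb G_n)\to0\quad\text{almost surely.}\tag{10}$$

Define the $\mathcal X_n$-measurable variables

$$\Delta=\max_j\Big\{|\hat\mu_j(E)-1|\vee\sup_t\Big|\frac{\hat\mu_jk_t}{P_jk_t}-1\Big|\Big\},\qquad\chi=(1-4\Delta)_+ .$$

By (3), the Lipschitz dependence on $t$ and the Poisson approximation, $\Delta\to0$ in probability. Hence $\mathbb E\chi\to1$. Put $\Psi=\chi f_n(\mathbb G_n)$.

Let a superscript $(i)$ indicate that observation $i$ is deleted, with all normalizing constants unchanged. Write $\omega_i=\sum_j\omega_{j,i}\le C/N$. Then $|\Delta-\Delta^{(i)}|\le C\omega_i$, so $|\chi-\chi^{(i)}|\le C\omega_i$.

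For large $n$, on $\{\chi>0\}$, all masses $\hat\mu_j(E)$ are at most $2$. On this event, both $U_n(\kappa_t)$ and $U_n^{(i)}(\kappa_t)$ are at least $2^{-m}-C/N$. Thus (1) gives

$$\|\mathbb G_n-\mathbb G_n^{(i)}\|\le C\sqrt N\big\{(U_n-U_n^{(i)})(F)+\omega_iU_n(F)\big\}.$$

By (C3), the conditional expectation of the right side given $\mathcal X_n$ is at most $C\sqrt N\omega_i$ on this event. Assumption 2 gives $\mathbb E[\omega_i\mid\mathbf S]\le C\mathbf 1\{s_i\in W\}/(nh^d)$. Therefore

$$\big|\mathbb E[\Psi-\Psi^{(i)}\mid\mathbf S]\big|\le c_n\mathbf 1\{s_i\in W\},\qquad c_n=\frac{C\sqrt N}{nh^d}.$$

The variable $\mathbb E[\Psi^{(i)}\mid\mathbf S]$ does not depend on $S_i$. The Doob martingale of $\mathbb E[\Psi\mid\mathbf S]$ along $S_1,\dots,S_n$ thus has increments bounded by $2c_n$, and predictable quadratic variation at most $Cnh^dc_n^2$. Both bounds are at most $C\phi$, because $1\le N\le nh^d\phi$. By (A6), for $0<\epsilon\le1$,

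$$\mathbb P\big(|\mathbb E[\Psi\mid\mathbf S]-\mathbb E\Psi|>\epsilon\big)\le2\exp(-c\epsilon^2/\phi).$$

This is summable when $\phi\log n\to0$, so the Borel–Cantelli lemma applies. Taking $f_n=1$ shows that $\mathbb E[\chi\mid\mathbf S]\to1$ almost surely. We may therefore remove $\chi$, which proves (10).

For every rational $\delta>0$, apply (10) to $2\wedge\operatorname{osc}_\delta$. Apply it also to a countable convergence-determining family of bounded Lipschitz functions of $\mathbb G_n|_{\mathcal T_{n,\delta}}$. Outside a single null set, the argument following (9) then applies to the conditional laws. ∎

### 8.5. Proof of Theorem 2

Work conditionally on $\mathcal X_n$, with $N=\tilde N_n$ and $\omega_{j,i}=I_{j,i}/n_j$. Assign observation $i$ to its own abstract block, indexed by $(i,0,\dots,0)$.

Properties (H1) and (H4) follow from independence. Property (H0) follows from (C2) and the lower bound on the weights. Since $|\xi_k|\le m/N$ and $\sum_k|\xi_k|=m$, (H2) holds with $\gamma=1$. Finally, $N\operatorname{Var}(\xi_{j,k}f)\le\mathbb E\xi_{j,k}f^2$, so (H3) holds with $Q_k=m\sum_j\mathbb E\xi_{j,k}\otimes P_{-j}$.

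Sections 8.2 and 8.3 now apply, and $\sum_kB_k(g_\iota)$ has the stated covariance. ∎

### 8.6. Proof of Theorem 3

The estimator sees only $\Pi X$. We therefore identify $X$ with $\Pi X$ and take $Z=(\Xi,\mathcal E)$. Let $L_0$ bound the dependence range.

**Step 1: conditional variances.** For one coordinate $\Xi^1$ of $\Xi$,

$$\operatorname{Var}(\Xi^1_s\mid\Xi^1_{z_1},\dots,\Xi^1_{z_q})\ge c\,\delta^{2H},\qquad\delta=1\wedge\min_l|s-z_l|.\tag{11}$$

This is the classical local nondeterminism bound (see [21]), and we recall its proof. Take a smooth $b$ supported in the open unit ball with $b(0)=1$, and put $b_\delta=b((\cdot-s)/\delta)$. For any coefficients $a_l$, we have $1=b_\delta(s)-\sum_la_lb_\delta(z_l)$. Fourier inversion and the Cauchy–Schwarz inequality give

$$1\le C\operatorname{Var}\Big(\Xi_s^1-\sum_la_l\Xi^1_{z_l}\Big)\int|\hat b_\delta(v)|^2(1+|v|)^{d+2H}\,dv.$$

The integral is at most $C\delta^{-2H}$, which proves (11).

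**Step 2: the assumptions.** Assumption 2 follows from the boundedness, continuity and positivity of $\mathfrak n$, together with (G3). Put $\mathsf k(z)=1\wedge h^D|z|^{-DH}$. On any fixed ball, $\int\mathsf k\le C\theta$.

By (11), $\beta_n^{\rm loc}(s,s+z)\le C\mathsf k(z)\mathbf 1\{|z|\le L_0\}$. For $z_1,\dots,z_q$ in a unit cube, successive conditioning also gives

$$\mathbb P\big(\mathsf d(x,X_{z_i})\le h\text{ for all }i\big)\le C_qh^D\prod_{i=2}^q\sum_{l<i}\mathsf k(z_i-z_l).$$

Integrating over $z_q,\dots,z_1$ proves the moment bound in (B3) with $\vartheta=\theta$.

Take $\ell=\lceil\log N\rceil$, $p=4$ and $\gamma=3/4$. Since $\theta\ge\phi$, we have $N\le V$, so eventually $\ell\le Ah$. Also $\ell^d\theta/(V\phi)\le\ell^d/N\le CN^{-\gamma}$. Finite range gives (B1) and the tail condition in (B2).

**Step 3: reduction of the covariance.** Let $\eta(s;\iota)$ be the influence variable at site $s$. Then

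$$\eta(s;\iota)=(1+o(1))\frac{\mathsf a_t((u-s/A)/h)\,\mathsf b_t((\Pi X_s-\Pi x)/h)}{h^{d+D}f_S(u)\,\mathfrak n(y_0)}\big\{\dot\varphi(Y_s^\circ)-\mathbb E\dot\varphi(Y_s^\circ)+\epsilon_{s,\iota}\big\}.$$

By (G4) and Jensen's inequality, $\mathbb E[\epsilon_{s,\iota}^2\mid\Xi]=o(1)$ uniformly on the set where the weight is non-zero. A change of variables gives

$$\frac Nn\mathbb E\eta_1(\iota)\eta_1(\iota')=\frac{\langle\mathsf a_t,\mathsf a_{t'}\rangle\Sigma_0+o(1)}{1+\lambda\theta}.$$

Since $\mathbb E\eta_1=0$, the field term is the average of $\operatorname{Cov}(\eta(s;\iota),\eta(s';\iota'))$ over two independent sites. This covariance vanishes for $|s-s'|>L_0$. Write $s=A(u-hv)$ and $s'=s+z$, and put

$$\mathcal J(v,z)=\iint\mathsf b_t(y)\mathsf b_{t'}(y')\,\mathfrak n_z(\bar y,\bar y')\,dy\,dy',$$

where $\bar y=\Pi x-\mu(s/A)+hy$ and $\bar y'=\Pi x-\mu(s'/A)+hy'$. By (11), $\mathcal J\le Ch^{-D}\mathsf k(z)$ for $|z|\le L_0$.

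The errors $\epsilon_{s,\iota}$ and the products of means therefore contribute $o(\theta/(V\phi))$. So does the shift by $z/(Ah)$ in the argument of $\mathsf a_{t'}$, since $Ah\to\infty$. Hence

$$\mathbb E\eta_1(\iota)\eta_2(\iota')=\frac1{V\mathfrak n(y_0)^2}\int\mathsf a_t(v)\mathsf a_{t'}(v)\int_{|z|\le L_0}\mathcal C(z)\mathcal J(v,z)\,dz\,dv+o\Big(\frac\theta{V\phi}\Big).$$

As $N\theta/(V\phi)=\lambda\theta/(1+\lambda\theta)$, it remains to prove that, uniformly in $\iota,\iota'$ and $v\in[-1,1]^d$,

$$\frac{h^D}\theta\int_{|z|\le L_0}\mathcal C(z)\mathcal J(v,z)\,dz\to\mathfrak n(y_0)^2\,\Sigma_1.\tag{12}$$

**Step 4: the three regimes.** The functions $w\mapsto\mathbb E\dot\varphi(\Upsilon(u,\Pi x,w,e))$ form a totally bounded subset of $L^2$ of the law of $\mathcal E_0$. Approximate them by finitely many bounded continuous functions and use (G2). This shows that $\mathcal C(z)\to\mathcal C(0)$ as $z\to0$, uniformly in $\varphi,\psi$.

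With $\varsigma^2=1-\varrho(z)^2$, we have

$$\mathfrak n_z(\bar y,\bar y')=\frac{\mathfrak n(\bar y)}{\varsigma^D}\,\mathfrak n\Big(\frac{\bar y'-\varrho(z)\bar y}\varsigma\Big),\qquad\frac{\bar y'-\varrho(z)\bar y}\varsigma=\frac{h(y'-y)}\varsigma+O\Big(\frac{|z|^{1-H}}A+|z|^H\Big).\tag{13}$$

*Case $DH<d$.* For $z\ne0$, $\mathcal J\to\mathfrak n_z(y_0,y_0)$. The bound $C|z|^{-DH}$ is integrable on $\{|z|\le L_0\}$, so dominated convergence gives (12).

*Case $DH>d$.* Substitute $z=h^{1/H}z'$. By (13),

$$h^D\mathcal J(v,h^{1/H}z')\to\mathfrak n(y_0)\iint\frac{\mathsf b_t(y)\mathsf b_{t'}(y')}{|z'|^{DH}}\,\mathfrak n\Big(\frac{y'-y}{|z'|^H}\Big)\,dy\,dy'.$$

The bound $C(1\wedge|z'|^{-DH})$ is integrable on $\mathbb R^d$, which again gives (12).

*Case $DH=d$.* Fix a large $K$. The regions $|z|\le Kh^{1/H}$ and $|z|\ge1/K$ contribute $O_K(1)$ to the integral. Between them, (13) gives

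$$\big||z|^d\,\mathcal C(z)\mathcal J(v,z)-\mathcal C(0)\mathfrak n(y_0)\mathfrak n(0)\big|\le\epsilon_K+o(1),$$

where $\epsilon_K\to0$ as $K\to\infty$. The integral of $|z|^{-d}$ over this region is $\mathsf s_dH^{-1}\log(1/h)+O_K(1)$. Divide by $\log(1/h)$, and let $n\to\infty$ and then $K\to\infty$.

In each case the convergence at fixed $z$ or $z'$ is uniform in $v,\iota,\iota'$. Hence so is (12). ∎

### 8.7. Proof of Theorem 4

Half-sampling amounts to replacing $\xi_{j,k}$ by $(1+\varepsilon_k)\xi_{j,k}$, with independent Rademacher variables $\varepsilon_k$. This preserves the means $P_j$ and properties (H0)–(H2). Put $m_k(g)=\sum_j\mathbb E\xi_{j,k}g^{[j]}$. The proof of Proposition 1 gives, uniformly on $\mathcal G_n$,

$$\sqrt N\,(U_n^*(g)-Pg)=\sum_k(1+\varepsilon_k)B_k(g)+\sqrt N\sum_k\varepsilon_km_k(g)+o_{\mathbb P}(1).$$

Integrating out the responses and using (R) gives $|m_k(g_\iota)|\le Ch^\alpha\mathbb E|\xi_k|$. Also $|m_k(\kappa_t)|\le C\mathbb E|\xi_k|$. By (H2), $\sum_k(\mathbb E|\xi_k|)^2\le CN^{-\gamma}$.

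Since $\sum_k|m_k(g)|\le mP|g|$, an $L^1(P)$-net of radius $1/N$ and (A3) give

$$\sqrt N\,\mathbb E\sup_\iota\Big|\sum_k\varepsilon_km_k(g_\iota)\Big|\le CN^{-1/2}+C\sqrt{Nh^{2\alpha}N^{-\gamma}\log N}\to0.$$

In the same way $\sup_t|\sum_k\varepsilon_km_k(\kappa_t)|=o_{\mathbb P}(1)$. With Lemma 2, this shows that $U_n^*(\kappa_t)\to1$ uniformly in probability. Together with (1), (5) and (8), we obtain

$$\sup_\iota\Big|\sqrt N\,(\hat r_n^*(\iota)-\hat r_n(\iota))-\sum_k\varepsilon_kB_k'(g_\iota)\Big|=o_{\mathbb P}(1).$$

By Markov's inequality, this approximation and the oscillation bound of Lemma 2 also hold given the data, in probability.

For deterministic sequences $\iota,\iota'$, the conditional covariance of the approximating process is $\sum_kB'_k(g_\iota)B'_k(g_{\iota'})$. Its mean is $\sigma_n(\iota,\iota')+o(1)$, by (5) and (H4). Within a parity class, (H1) allows us to take the blocks independent. The corresponding part of the sum then has variance at most $Cb_n^2$, by (6). Hence the conditional covariance is $\sigma_n(\iota,\iota')+o_{\mathbb P}(1)$.

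Since $|B'_k|\le Cb_n$, the conditional Lindeberg theorem applies along subsequences. Inequality (9) gives the first assertion.

For the second assertion, Theorem 1 shows that $\sqrt N\|\hat r_n-r^{(m)}\|$ converges in law to $\|G\|$. The distribution function $F_0$ of $\|G\|$ is continuous by (A7). By the first assertion, the conditional distribution function of $\sqrt N\|\hat r_n^*-\hat r_n\|$ converges uniformly to $F_0$ in probability. Hence $F_0(\sqrt N\hat c_a)\to1-a$ in probability. Since $F_0(\sqrt N\|\hat r_n-r^{(m)}\|)$ is asymptotically uniform, the coverage tends to $1-a$. ∎

## Appendix A

The following classical results are used above.

**(A1)** [22] The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$.

**(A2)** [23, Section 2.2] Let each of $T_1,\dots,T_J$ have variance at most $v^2$ and be a sum of independent centered variables bounded by $b$. Then $\mathbb E\max_i|T_i|\le C(v\sqrt{\log2J}+b\log2J)$.

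**(A3)** [24, Section 3.2] A Rademacher chaos $T$ of degree $r$ satisfies $\|T\|_q\le q^{r/2}\|T\|_2$ for $q\ge2$. Consequently, for $J$ such variables, $\mathbb E\max_i|T_i|\le C_r(\log2J)^{r/2}\max_i\|T_i\|_2$.

**(A4)** [25, Lemma 6.3 and Theorem 4.12] For independent processes $D_k$,

$$\mathbb E\sup\Big|\sum_k(D_k-\mathbb ED_k)\Big|\le2\,\mathbb E\sup\Big|\sum_k\varepsilon_kD_k\Big|.$$

If $|D_k|\le b$, then $\mathbb E\sup|\sum_k\varepsilon_kD_k^2|\le4b\,\mathbb E\sup|\sum_k\varepsilon_kD_k|$.

**(A5)** [23, Corollary 2.2.8] Suppose that a centered Gaussian process has covering numbers at most $(C/\delta)^C$ for a semi-metric dominating its intrinsic one. Then it has a tight, uniformly continuous version. Its expected modulus of continuity at $\delta\le1/2$ is at most $C'\delta\sqrt{\log(1/\delta)}$.

**(A6)** [26] Let a martingale start at zero, with increments bounded by $b$ and predictable quadratic variation at most $v^2$. Its absolute value exceeds $x$ with probability at most $2\exp\{-x^2/(2v^2+2bx)\}$.

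**(A7)** [27] The norm of a tight centered Gaussian element of a Banach space that is not almost surely zero has a continuous distribution function.

## References

1. Stute, W. Conditional U-statistics. *Ann. Probab.* **1991**, *19*, 812–825.
2. Dony, J.; Mason, D.M. Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli* **2008**, *14*, 1108–1133.
3. Arcones, M.A.; Yu, B. Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoret. Probab.* **1994**, *7*, 47–71.
4. Lahiri, S.N. Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. *Sankhyā* **2003**, *65*, 356–388.
5. Kurisu, D. Nonparametric regression for locally stationary random fields under stochastic sampling design. *Bernoulli* **2022**, *28*, 1250–1275.
6. Kurisu, D.; Matsuda, Y. Local polynomial trend regression for spatial data on $\mathbb R^d$. arXiv:2211.13467.
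7. Kurisu, D.; Matsuda, Y. Series ridge regression for spatial data on $\mathbb R^d$. arXiv:2402.02773.
8. Dette, H.; Hu, Q. Mean estimation in spatial functional data. arXiv:2610.31949.
9. Castellana, J.V.; Leadbetter, M.R. On smoothed probability density estimation for stationary processes. *Stoch. Process. Appl.* **1986**, *21*, 179–193.
10. Bosq, D. Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.* **1997**, *25*, 982–1000.
11. Blanke, D.; Bosq, D. Regression estimation and prediction in continuous time. *J. Japan Statist. Soc.* **2008**, *38*, 15–26.
12. Bouzebda, S.; Soukarieh, I. Non-parametric conditional U-processes for locally stationary functional random fields under stochastic sampling design. *Mathematics* **2023**, *11*, 16.
13. Soukarieh, I.; Bouzebda, S. Weak convergence of the conditional U-statistics for locally stationary functional time series. *Stat. Inference Stoch. Process.* **2024**, *27*, 227–304.
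14. Bouzebda, S. Limit theorems in the nonparametric conditional single-index U-processes for locally stationary functional random fields under stochastic sampling design. *Mathematics* **2024**, *12*, 1996.
15. Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **1994**, *22*, 94–116.
16. Viennet, G. Inequalities for absolutely regular sequences: Application to density estimation. *Probab. Theory Related Fields* **1997**, *107*, 467–492.
17. Drees, H.; Rootzén, H. Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* **2010**, *38*, 2145–2186.
18. Bolthausen, E.; Sznitman, A.-S. On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.* **2002**, *9*, 345–375.
19. Hartigan, J.A. Using subsample values as typical values. *J. Amer. Statist. Assoc.* **1969**, *64*, 1303–1317.
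20. Kurisu, D.; Kato, K.; Shao, X. Gaussian approximation and spatially dependent wild bootstrap for high-dimensional spatial data. arXiv:2103.10720.
21. Pitt, L.D. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* **1978**, *27*, 309–330.
22. Barbour, A.D.; Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **1984**, *95*, 473–480.
23. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, 1996.
24. de la Peña, V.H.; Giné, E. *Decoupling: From Dependence to Independence*; Springer: New York, 1999.
25. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, 1991.
26. Freedman, D.A. On tail probabilities for martingales. *Ann. Probab.* **1975**, *3*, 100–118.
27. Tsirel'son, V.S. The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **1975**, *20*, 847–856.
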